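# Nonlinear filtering with singular observations: What the convolution particle filter converges to

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampled convolution filter of Rossi and Vila smooths both the states and the observations of its $n$ particles. It is meant to work with null observation noise, but its convergence theory assumes densities which do not exist in that case. Here no density is assumed. Take mild kernel conditions and deterministic state and observation bandwidths $a_n,b_n\to0$. The filter is then consistent, at each fixed time, for all locally Lipschitz systems with state in $\mathbb R^d$ and observations in $\mathbb R^q$ if and only if $a_n/b_n\to0$ and $nb_n^{d+q}\to\infty$. The original choice $a_n=b_n$ therefore fails. For differentiable systems with a rectifiable observation law, and with enough particles, its limit is the optimal filter reweighted by an explicit factor. For a static state and Gaussian kernels, this factor selects the states at which the sensor is least sensitive. The selection persists under Gaussian observation noise of fixed size, at times of order $1/a_n$. In a bearings-only case study, the limiting filter sends a motionless target to infinity like $t^{1/3}$.

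## 1. Introduction

The particle filters descended from (Gordon et al., 1993) weight each particle by the likelihood of the current observation. When this likelihood is unavailable, one can simulate an observation from each particle and compare it with the real one through a kernel. This was done by (Del Moral et al., 2001), and later, under the name of approximate Bayesian computation, by (Jasra et al., 2012) and (Calvet & Czellar, 2015). A second use of kernels is to perturb the resampled states, so as to keep them distinct (Musso et al., 2001). The Resampled Convolution Filter (R-CF) of (Rossi & Vila, 2006) combines the two devices with a common bandwidth. It was applied to parameter estimation by (Campillo & Rossi, 2009).

One of the announced advantages of the R-CF is that it accepts null observation noise. The algorithm can indeed be run in that case. However, its convergence theorems require a joint density for the state and the observation, and the other likelihood-free results above also rest on density assumptions. The recent filters of (Zhumekenov et al., 2026) do cover null noise, for a linear sensor and a positive transition density which can be evaluated. To our knowledge, it has not been asked what the R-CF computes when there are no densities.

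We show that the answer depends on the ratio of the two bandwidths. For all locally Lipschitz systems and arbitrary noise laws, we obtain necessary and sufficient conditions for consistency. They require the state bandwidth to be negligible with respect to the observation bandwidth. When the two are comparable, both kernels shrink to a point, but their interaction leaves a bias of order one. We compute this bias for differentiable systems with a rectifiable observation law. For a static state with Gaussian kernels, we also show that Gaussian observation noise only delays it.

Several ideas are borrowed. Distribution-free consistency of kernel regression, which is essentially the case of one time step, is due to (Devroye & Wagner, 1980) and (Spiegelman & Sacks, 1980), and we use their covering argument. The decomposition of the Monte Carlo error is the standard one of (Del Moral, 2004). The determinant in our limit is of the kind which separates stiff from rigid constraints in statistical mechanics (Fixman, 1974); see also (Hwang, 1980). The preference for insensitive states is known in biology as survival of the flattest (Wilke et al., 2001). For quadratic fitness, (Pathiraja & Wacker, 2024) express it by the trace of a matrix square root, which will appear here too.

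In filtering, perturbing a static state is known to inflate the posterior variance (Liu & West, 2001; Carmier et al., 2017). Perturbations that vanish with time can still locate the maximizers of the likelihood (Chen et al., 2024). The effect studied here is different: it discriminates between states which have exactly the same likelihood.

Section 2 gives the setting, and Section 3 introduces the perturbed system behind the R-CF. General systems are treated in Section 4 and static states in Section 5. Section 6 works out a bearings-only example. Appendix A collects tools on singular measures, and Appendix B contains the proofs.

## 2. The filtering context

The system is

$$x_t=f_t(x_{t-1},\varepsilon_t),\qquad y_t=h_t(x_t,\eta_t),\tag{1}$$

with $x_t\in\mathbb R^d$, $y_t\in\mathbb R^q$, and $f_t,h_t$ Borel. The variables $x_0\sim\pi_0$, $\varepsilon_t$, $\eta_t$ are mutually independent, with arbitrary laws. The observation noise is *null* if no $h_t$ depends on $\eta_t$. The optimal filter $\pi_t$ is the law of $x_t$ given $y_{1:t}$.

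For a given $t$, we call $Y=y_{1:t}$ the *record*. It lies in $\mathbb R^N$, $N=tq$, and its law is $\nu$. We write $|\cdot|$ for the maximum norm, and $\psi_b=b^{-m}\psi(\cdot/b)$ for a function $\psi$ on $\mathbb R^m$.

**Standing assumptions:**

- The kernels $K^x$ on $\mathbb R^d$ and $K^y$ on $\mathbb R^q$ are continuous probability densities, positive at the origin.
- $K^y(u)\le C(1+|u|)^{-q-\epsilon}$ for some $C,\epsilon>0$.
- The bandwidths $a=a_n\ge0$ and $b=b_n>0$ are deterministic and tend to zero.

The R-CF starts from $\pi_0^n=\pi_0$ and performs, for $t\ge1$:

(i) *Resampling:* draw $\bar x^1_{t-1},\dots,\bar x^n_{t-1}$ independently from $\pi^n_{t-1}$.

(ii) *Evolution:* with fresh noises, set $\tilde x_t^i=f_t(\bar x^i_{t-1},\varepsilon_t^i)$ and $\tilde y_t^i=h_t(\tilde x_t^i,\eta_t^i)$.

(iii) *Estimation:*
$$\pi_t^n(\phi)=\frac{\sum_iK^y_b(y_t-\tilde y_t^i)\int\phi(\tilde x_t^i+a\xi)K^x(\xi)\,d\xi}{\sum_iK^y_b(y_t-\tilde y^i_t)}.\tag{2}$$

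Equal weights are used if the denominator vanishes. The original filter has $a=b$, and $a=0$ gives the filter without state kernel.

Since $\pi_t$ may be singular, $L_1$-convergence cannot be required. We call the R-CF *consistent* for a system if $\pi_t^n(\phi)\to\pi_t(\phi)$ in probability, for every $t$ and every bounded continuous $\phi$. Probability refers to both the record and the simulations.

Two regularity conditions will be used.

**(L)** For every $s$, almost surely, $f_s(\cdot,\varepsilon_s)$ is Lipschitz near $x_{s-1}$ and $h_s(\cdot,\eta_s)$ is Lipschitz near $x_s$.

**(D)** Condition (L) holds, and these maps are almost surely differentiable at these points.

The neighbourhoods and Lipschitz constants may be random, and no moments are needed. Discontinuous sensors, such as quantizers, are allowed if the state almost surely avoids their jumps.

## 3. From the convolution filter to a perturbed system

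As noted by (Wilkinson, 2013), kernel weighting amounts to exact inference in a perturbed model. Let $\xi_s\sim K^x$ and $\zeta_s\sim K^y$ be independent of each other and of (1). Using the noises of (1), put $\bar x_0=x_0$ and

$$x_s^a=f_s(\bar x_{s-1},\varepsilon_s),\quad y_s^a=h_s(x_s^a,\eta_s),\quad \bar x_s=x_s^a+a\xi_s,\quad \bar y_s=y_s^a+b\zeta_s.\tag{3}$$

The R-CF approximates the law of $\bar x_t$ given $\bar y_{1:t}=y$. It evaluates this law at the true record $y=Y$, which may be very atypical for (3).

Let $Y^a=y^a_{1:t}$ and $\xi=\xi_{1:t}$. Under (L), $Y^a-Y=O(a)$ almost surely. Under (D),

$$Y^a=Y+aJ\xi+o(a)\quad\text{a.s.}\tag{4}$$

Here $J$ is the random $tq\times td$ *sensitivity matrix*. Its block $(s,j)$ is $\partial_xh_s\,\partial_xf_s\cdots\partial_xf_{j+1}$ for $j<s$, and zero otherwise. The derivatives are taken along the true trajectory.

Suppose that $Y$ lies on a surface of positive codimension. The state kernel pushes the simulated record off this surface by an amount of order $a$, which depends on the hidden trajectory through $J$. The observation kernel penalizes this displacement on the scale $b$. Two trajectories with the same record can thus receive different weights when $a/b$ does not tend to zero. The next section makes this precise.

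## 4. The R-CF on general systems

### 4.1. Universal consistency

**THEOREM 4.1 (universal consistency).** *Fix $d,q\ge1$. Under the standing assumptions, the following are equivalent:*

*(a) the R-CF is consistent for every system satisfying (L);*

*(b) it is consistent for every system whose maps $f_s,h_s$ are $C^\infty$;*

*(c) $a_n/b_n\to0$ and $nb_n^{d+q}\to\infty$.*

*If (a) and (b) are restricted to systems with null observation noise, the equivalence holds with $nb_n^d\to\infty$ in place of $nb_n^{d+q}\to\infty$.*

### 4.2. The limit for comparable bandwidths

**DEFINITION 4.1 (rectifiable law).** *The law $\nu$ is rectifiable if it is a countable sum of measures, each absolutely continuous with respect to the surface measure of a $C^1$ submanifold of $\mathbb R^N$. The dimensions may vary from $0$ to $N$.*

Such a law has a tangent space $T(y)$ at $\nu$-almost every $y$ (Lemma A.2). By the rank theorem, $\nu$ is rectifiable whenever $Y$ is a $C^1$ function of a random vector with a density, and the rank is locally constant outside a null set. This includes all analytic functions.

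Let $K=(K^y)^{\otimes t}$, and let $P$ be the orthogonal projection onto $T(Y)^\perp$.

**THEOREM 4.2 (reweighted limit).** *Assume (D), and let $\nu$ be rectifiable. Suppose that $a_n/b_n\to\lambda\in[0,\infty)$ and $nb_n^{d+q}\to\infty$. If the observation noise is null, $nb_n^d\to\infty$ suffices. Then, for every bounded continuous $\phi$,*

$$\pi_t^n(\phi)\longrightarrow\pi_t^\lambda(\phi):=\frac{\mathbb E[\phi(x_t)\,w\mid Y]}{\mathbb E[w\mid Y]}\quad\text{in probability},\tag{5}$$

*where, with $\mathbb E_\xi$ denoting integration over $\xi$ alone,*

$$w=\mathbb E_\xi\int_{T(Y)}K(u-\lambda J\xi)\,du\in(0,\infty).$$

*For standard Gaussian kernels one may take*

$$w=\det\big(I+\lambda^2J^\top PJ\big)^{-1/2}.\tag{6}$$

### 4.3. Comments

The exponent in Theorem 4.1 does not depend on $t$, although the record has dimension $tq$ and its law may be fractal. The state dimension cannot be removed from it, even for $a=0$, because later observations may reveal the state to precision $b$.

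A common bandwidth never satisfies (c), whatever the kernels. It is nevertheless safe at time $t$ in two cases covered by Theorem 4.2. If the whole record has a Lebesgue density, then $T(Y)=\mathbb R^N$ and $w=1$. If the record determines $x_t$, the weight cancels in (5).

The danger thus comes from systems which are both singular and incompletely observed. The theorems of (Rossi & Vila, 2006) exclude such systems and are not contradicted.

## 5. The R-CF on a static state

To follow the reweighting over time, consider

$$x_t=x_0,\qquad y_t=h(x_t)+\sigma\eta_t,\qquad\eta_t\sim\mathcal N(0,I_q).\tag{7}$$

**Assumptions for this section:**

- Both kernels are standard Gaussian.
- $h$ has polynomial growth and is $C^2$ on an open set of full $\pi_0$-measure.
- $\pi_0$ has moments of all orders, and $u=h(x_0)$ has a Lebesgue density.

Let $\pi_0^u$ be the law of $x_0$ given $u$. If $\sigma=0$, then $\pi_t=\pi_0^u$ for all $t\ge1$. If $\sigma>0$, then $\pi_t\to\pi_0^u$ weakly almost surely, by martingale convergence.

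Write $H(x)$ for the Jacobian matrix of $h$. Let $\gamma_1(x),\dots,\gamma_q(x)$ be the square roots of the eigenvalues of $H(x)H(x)^\top$.

### 5.1. Null observation noise

**THEOREM 5.1 (repeated exact observations).** *Let $\sigma=0$, $a_n/b_n\to\lambda\in(0,\infty)$ and $nb_n^d\to\infty$. Then (5) holds with $\pi_t^\lambda(dx)\propto w_t(x)\,\pi_0^u(dx)$, where*

$$w_t(x)=\prod_{j=1}^q\left(\frac{t\sinh\theta_j(x)}{\sinh (t\theta_j(x))}\right)^{1/2},\qquad\theta_j=2\operatorname{arsinh}\frac{\lambda\gamma_j}{2}.\tag{8}$$

*A factor with $\theta_j=0$ equals one.*

### 5.2. Observation noise of fixed size

Let $z_1,z_2,\dots$ be independent $\mathcal N(0,I_q)$ vectors, independent of $u$. Let $\varphi(\cdot\,;\Sigma)$ denote the $\mathcal N(0,\Sigma)$ density. For $\tau\ge0$ define

$$W_\tau(x)=\prod_{k\ge1}\frac{\varphi\big(z_k;\,I+c_kH(x)H(x)^\top\big)}{\varphi(z_k;I)},\qquad c_k=\Big(\frac{\tau}{\pi\sigma k}\Big)^2.\tag{9}$$

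Almost surely $\sum_k k^{-2}|z_k|^2<\infty$, so the product is finite and positive for all $x$ at which $H$ is defined. Let $\Pi_\tau$ be the random probability measure proportional to $W_\tau(x)\,\pi_0^u(dx)$.

**THEOREM 5.2 (limit at times of order $1/a_n$).** *Let $\sigma>0$ be fixed, and let $t_n\to\infty$ satisfy*

$$t_na_n\to\tau\in[0,\infty),\qquad t_nb_n^4\to0,\qquad na_n^db_n^q/t_n^2\to\infty.$$

*Then, for every bounded continuous $\phi$, the pair $(u,\pi^n_{t_n}(\phi))$ converges in distribution to $(u,\Pi_\tau(\phi))$.*

Put $\Theta=\sum_j\theta_j$ and $\Lambda=\sum_j\gamma_j$. Thus $\Lambda$ is the nuclear norm of the Jacobian.

**THEOREM 5.3 (selection of the least sensitive states).** *Take essential infima with respect to $\pi_0^u$. Almost surely, for every $\delta>0$, the limits in Theorems 5.1 and 5.2 satisfy*

$$\lim_{t\to\infty}\pi_t^\lambda\{\Theta\le\operatorname{ess\,inf}\Theta+\delta\}=1,\qquad\lim_{\tau\to\infty}\Pi_\tau\{\Lambda\le\operatorname{ess\,inf}\Lambda+\delta\}=1.$$

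### 5.3. Comments

For $\tau>0$, Theorem 5.2 applies to $a_n=b_n=n^{-1/(d+q+4)}$ and $t_n=\lceil\tau/a_n\rceil$. This bandwidth balances the two terms of the error bound of (Rossi & Vila, 2006) for Gaussian kernels.

Since $\Pi_0=\pi_0^u$, the theorem gives no bias when $t_na_n\to0$. At time $\tau/a_n$, the accumulated perturbation in (3) is only of order $\sqrt{a_n}$. The bias is therefore caused by selection, well before diffusion could matter at times of order $a_n^{-2}$.

The selected quantity has a statistical meaning: $\Lambda/\sigma$ is the trace of the square root of the Fisher information of one observation.

## 6. A case study: bearings of a motionless target

Let $x_0\sim\mathcal N(0,I_2)$ be the position of a motionless target. A sensor at the origin measures $h(x)=\arg x\in(-\pi,\pi]$, as in (7), and the kernels are Gaussian.

The record is independent of the Euclidean range $\rho$. Under the optimal filter, $\rho$ therefore has density $\rho e^{-\rho^2/2}$ at all times. On the other hand $\gamma_1=1/\rho$, so the R-CF prefers distant targets. With exact bearings and $a_n=b_n$, formula (8) shows that twenty identical observations multiply the odds of range 2 against range 1 by about 73.

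**PROPOSITION 6.1 (escape of the target).** *Under $\pi_t^\lambda$, $\rho/(\lambda t/2)^{1/3}\to1$ in probability as $t\to\infty$. Almost surely, under $\Pi_\tau$, $\rho/(\tau/(4\sigma))^{1/3}\to1$ in probability as $\tau\to\infty$.*

In both regimes the limiting filter reports, with vanishing relative uncertainty, a range about which the data say nothing.

## 7. Conclusion

The convolution filter needs no densities, provided that its two bandwidths are separated. Under the standing assumptions, $a_n=o(b_n)$ and $nb_n^{d+q}\to\infty$ are exactly the conditions for consistency on all locally Lipschitz systems. With a common bandwidth, the filter can carry an unintended prior which favours trajectories of low sensitivity. More particles do not remove this prior.

Data-dependent bandwidths and rates of convergence have not been treated. The long-time results concern static states, and in Theorem 5.3 and Proposition 6.1 the number of particles tends to infinity first. Extending Theorem 5.2 to unidentified parameters of a moving system is a natural next problem.

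## Appendix

## A. Elements of kernel smoothing for singular measures

For a function $e$ on $\mathbb R^m$, let

$$\|e\|_b=\int\sup_{|z|<b}|e(y+z)|\,dy,$$

and write $\|e\|_*$ when $b=1$. This is a Wiener amalgam norm. It is translation invariant, monotone in $|e|$, and multiplicative on tensor products. It also satisfies $\|\psi_b\|_b=\|\psi\|_*$ and $\|\mathbb Ee\|_b\le\mathbb E\|e\|_b$.

The standing assumptions give $\kappa:=\|K^y\|_*\in[1,\infty)$, so $\|K\|_*=\kappa^t$. By dominated convergence, $K$ is a $\|\cdot\|_*$-limit of continuous compactly supported functions, and

$$\|K(\cdot-v)-K\|_*\to0\quad\text{as }v\to0.\tag{10}$$

A linear subspace $T$ meets each unit cube in a set of bounded $\dim T$-dimensional volume. Hence

$$\int_T|\psi|\le C_N\|\psi\|_*.\tag{11}$$

Fix $r\in(0,1]$ and $c_0>0$ such that $K^y(u)\ge c_0$ for $|u|\le r$. Put

$$\nu_b(y)=(rb)^{-N}\,\nu\{y':|y'-y|<rb\}.$$

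**LEMMA A.1 (covering).** *We have $\nu*K_b\ge c_0^tr^N\nu_b$. Moreover, every Borel function $e$ satisfies $\int|e|\,\nu_b^{-1}\,d\nu\le\|e\|_b$.*

*Proof.* The first claim is immediate. Partition $\mathbb R^N$ into half-open cubes $Q$ of side $rb$. On $Q$ we have $\nu_b\ge(rb)^{-N}\nu(Q)$. The contribution of $Q$ is therefore at most

$$(rb)^N\sup_Q|e|\le\int_Q\sup_{|z|<b}|e(y+z)|\,dy.$$

Summing over $Q$ gives the result. $\square$

**LEMMA A.2 (tangent spaces).** *Let $\nu$ be rectifiable. There are measurable subspaces $T(y)$, of dimension $k(y)$, and numbers $\varrho(y)\in(0,\infty)$ with the following property. For each bounded Borel $g$, for $\nu$-almost every $y$, and for all continuous compactly supported $\psi$,*

$$b^{-k(y)}\int\psi\Big(\frac{y-y'}b\Big)g(y')\,\nu(dy')\longrightarrow\varrho(y)g(y)\int_{T(y)}\psi\quad\text{as }b\to0.$$

*Proof.* Let $M_j$ be the manifolds of Definition 4.1, with dimensions $k_j$. Obtain $A_j$ from $M_j$ by removing all $M_i$ of smaller dimension, and those of equal dimension with $i<j$. The sets $A_j$ are disjoint and carry $\nu$. On $A_j$, the measure $\nu$ has a density $\varrho$ with respect to the surface measure of $M_j$. Let $T(y)$ be the tangent space of $M_j$ at $y\in A_j$.

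For $\nu$ restricted to $A_j$, the limit follows from Lebesgue's differentiation theorem in a chart of $M_j$. The Besicovitch density theorem states that $\nu(B\setminus A_j)/\nu(B)\to0$ for balls $B$ centred at $\nu$-almost any $y\in A_j$ and shrinking to it (Mattila, 1995, Chapter 2). The rest of $\nu$ thus contributes $o(b^{k_j})$ to the integral. $\square$

## B. Proofs

Throughout, $\phi$ is continuous and $|\phi|\le1$. We put $D=d+q$ for general systems, and $D=d$ for the class with null observation noise.

### B.1. The Monte Carlo error

Run the algorithm on a deterministic record $y=(y_1,\dots,y_t)$. Let $Z_0=1$ and $Z_s=\prod_{j\le s}n^{-1}\sum_iK^y_b(y_j-\tilde y_j^i)$. Define

$$\Gamma^n_\phi(y)=Z_t\,\pi_t^n(\phi),\qquad\Gamma_\phi(y)=\mathbb E[\phi(\bar x_t)K_b(y-Y^a)],\qquad e_n(y)=\mathbb E|\Gamma_\phi^n(y)-\Gamma_\phi(y)|.$$

**LEMMA B.1.**

*(i) $\mathbb E\,\Gamma^n_\phi(y)=\Gamma_\phi(y)$.*

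*(ii) If (L) holds, $t$ is fixed and $nb^D\to\infty$, then $\|e_n\|_b\to0$.*

*(iii) If $a>0$ and $K^x$ is bounded, then, with $C$ depending only on the kernels,*

$$\int e_n(y)\,dy\le\frac C{\sqrt{na^db^q}}\sum_{s=1}^t\mathbb E\big(1+|(\bar x_s,\bar y_s)|\big)^{d+q+1}.$$

*Proof.* Let $m_s^n$ be the empirical law of the pairs $(\tilde x_s^i,\tilde y_s^i)$. Given the previous generations, these pairs are independent with a common law $m_s$. The sequence $U_s=(x_s^a,y_s^a)$ of (3) is a Markov chain. Starting it from $U_s=v$, define a function of $y_{s:t}$ by

$$F_s(v)=\mathbb E\Big[\phi(\bar x_t)\prod_{j=s}^tK^y_b(y_j-y_j^a)\,\Big|\,U_s=v\Big].$$

Then $\|F_s(v)\|_b\le\kappa^{t-s+1}$.

The algorithm gives $Z_sm_{s+1}(F_{s+1})=Z_{s-1}m_s^n(F_s)$ for $s<t$. Also $\Gamma_\phi^n=Z_{t-1}m_t^n(F_t)$ and $\Gamma_\phi=m_1(F_1)$. Consequently

$$\Gamma_\phi^n-\Gamma_\phi=\sum_{s=1}^tZ_{s-1}(m_s^n-m_s)(F_s).\tag{12}$$

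Each term is centred, which proves (i). The same recursion gives, for nonnegative $g$,

$$\mathbb E[Z_{s-1}m_s(g)]=\mathbb E\Big[g(U_s)\prod_{j<s}K_b^y(y_j-y_j^a)\Big].\tag{13}$$

(ii) Fix $s$ and $R,\delta,\epsilon>0$. Let $[v]$ be the rounding of $v$ to the grid $\delta b\,\mathbb Z^{d+q}$. If the observation noise is null, round only the state $x$ and put $[v]=([x],h_s([x]))$.

On $\{|v|\le R\}$ the rounding takes $M\le C(R,\delta)b^{-D}$ values $v_l$. Let $A_l$ be the corresponding parts of this set, and put $F'_s=\sum_lF_s(v_l)1_{A_l}$. Given the previous generations,

$$\mathbb E|m_s^n(A_l)-m_s(A_l)|\le\sqrt{m_s(A_l)/n}\le\epsilon\,m_s(A_l)+\frac1{\epsilon n}.$$

The conditional mean of $|(m_s^n-m_s)(F_s)|$ is thus at most

$$2m_s(|F_s-F_s'|)+\sum_l|F_s(v_l)|\Big(\epsilon\,m_s(A_l)+\frac1{\epsilon n}\Big).$$

This bound is linear in the probability measure $m_s$. Multiply it by $Z_{s-1}$, apply (13) for each $y$, and take the norm in $y$. The contribution of term $s$ of (12) to $\|e_n\|_b$ is at most

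$$2\kappa^{s-1}\,\mathbb E\|F_s(U_s)-F_s([U_s])\|_b+\kappa^t\Big(2\,\mathbb P(|U_s|>R)+\epsilon+\frac M{\epsilon n}\Big).\tag{14}$$

Continue the chain from $U_s$ and from $[U_s]$ with the same noises. By (L), both continuations converge almost surely to the true trajectory. For large $n$ they lie in the Lipschitz neighbourhoods. Their records then differ by at most $L\delta b$, where $L$ is almost surely finite and does not depend on $\delta$. Their final values of $\phi$ have the same limit.

By (10), applied to $(K^y)^{\otimes(t-s+1)}$, and bounded convergence, the first term of (14) vanishes on letting $n\to\infty$ and then $\delta\to0$. The variables $U_s$ are tight and $M/n\to0$. Letting finally $R\to\infty$ and $\epsilon\to0$ proves (ii).

(iii) Let $G=K_a^x\otimes K_b^y$. Conditioning on $\bar x_s=x$ gives

$$F_s(v)=\int G\big((x,y_s)-v\big)\,\beta_s(x,y_{s+1:t})\,dx,\qquad\int|\beta_s(x,y_{s+1:t})|\,dy_{s+1:t}\le1.$$

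Hence $\int|(m_s^n-m_s)(F_s)|\,dy_{s:t}\le\|(m_s^n-m_s)*G\|_{L_1}$.

Put $\omega(v)=(1+|v|)^{d+q+1}$, so that $\omega\ge1$ and $1/\omega$ is integrable. A pointwise variance bound and the Cauchy–Schwarz inequality bound the conditional mean of this $L_1$ norm by

$$\Big(\frac{\sup G}n\Big)^{1/2}\int(m_s*G)^{1/2}\le\frac C{\sqrt{na^db^q}}\int\omega\cdot(m_s*G).$$

Multiply by $Z_{s-1}$, use (13), and integrate over $y_{1:s-1}$. The last integral becomes $\mathbb E\,\omega(\bar x_s,\bar y_s)$. Summing over $s$ proves (iii). $\square$

For a random vector $V$ in $\mathbb R^N$, define the deterministic function

$$\Gamma^V_\phi(y)=\mathbb E[\phi(x_t)K_b(y-Y-bV)].$$

**LEMMA B.2.** *Assume (L), $nb^D\to\infty$, and $(Y^a-Y)/b\to V$ almost surely. Then*

$$\mathbb E\,\frac{|\Gamma^n_\phi(Y)-\Gamma_\phi^V(Y)|}{\nu_b(Y)}\to0.$$

*Proof.* By (10) and bounded convergence,

$$\|\Gamma_\phi-\Gamma^V_\phi\|_b\le\kappa^t\,\mathbb E|\phi(\bar x_t)-\phi(x_t)|+\mathbb E\Big\|K\Big(\cdot-\frac{Y^a-Y}b\Big)-K(\cdot-V)\Big\|_*\to0.$$

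The random numbers of the algorithm are independent of $Y$. Apply Lemma A.1 to $e_n+|\Gamma_\phi-\Gamma_\phi^V|$, and use Lemma B.1(ii). $\square$

### B.2. Proof of Theorem 4.1 (universal consistency)

Clearly (a) implies (b).

**(c) implies (a).** Since $Y^a-Y=O(a)=o(b)$, Lemma B.2 applies with $V=0$. Let $g(y)=\mathbb E[\phi(x_t)\mid Y=y]$, so that $\Gamma_\phi^0=(g\nu)*K_b$. For bounded Lipschitz $g'$,

$$|\Gamma^0_\phi-g'\cdot(\nu*K_b)|\le(|g-g'|\nu)*K_b+\nu*(\chi K)_b,\qquad\chi(v)=C(g')\min(1,b|v|).$$

The right side has $\|\cdot\|_b$-norm at most $\kappa^t\|g-g'\|_{L_1(\nu)}+o(1)$. Such functions $g'$ are dense in $L_1(\nu)$. Both parts of Lemma A.1 then give $\Gamma_\phi^0/(\nu*K_b)\to g$ in $L_1(\nu)$.

By Lemma B.2, $\Gamma_\phi^n(Y)/(\nu*K_b)(Y)\to\pi_t(\phi)$ in probability. Dividing by the same statement for $\phi=1$ proves consistency.

**(b) implies $a/b\to0$.** Otherwise $a/b\to\lambda\in(0,\infty]$ along a subsequence. Write $e_1$ for the first basis vector, in $\mathbb R^d$ or $\mathbb R^q$, and $x^{(j)}$ for coordinates. Take a static state, uniform on $\{0,e_1\}$, with

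$$h_1=0,\qquad h_2(x)=\psi(x^{(1)})e_1.$$

Here $\psi$ is smooth, vanishes near $0$, and equals $c(v-1)$ near $v=1$. The observation noise is null and the record is zero. Thus $\pi_2(\phi)=1/2$ if $\phi(0)=0$ and $\phi(e_1)=1$.

All weights are equal at time 1. At time 2 the rescaled weights $K^y(-\tilde y_2^i/b)$ are bounded. Chebyshev's inequality, applied to each generation, gives

$$\pi_2^n(\phi)\to\frac{w'}{w'+K^y(0)}\quad\text{in probability},\qquad w'=\mathbb EK^y(-c\lambda\xi_1^{(1)}e_1),$$

with $w'=0$ if $\lambda=\infty$. Since $K^y$ vanishes at infinity, $w'<K^y(0)$ for large $c$. This contradicts (b).

**(b) implies $nb^D\to\infty$.** We may now assume $a/b\to0$. Suppose that $nb^D$ is bounded along a subsequence. We construct a system in which a single initial particle retains a fixed share of the final weight, with probability bounded below.

*Step 1: a law adapted to the bandwidths.* Let $l_n$ be the least integer with $2^{-l_n}\le rb/2$, and put $k_n=\min(l_n,\lfloor D^{-1}\log_2n\rfloor)$. For large $n$ in the subsequence and some $c>0$,

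$$cn\le2^{Dk_n}\le n.$$

Every sequence of nonnegative integers has a nondecreasing subsequence. We may therefore assume that both $k_n$ and $l_n-k_n$ are nondecreasing. There is then a set $S\subset\mathbb N$ with $\#(S\cap[1,l_n])=k_n$ along the subsequence.

Let $\mu$ be the law of $\sum_{j\in S}2^{-j}\beta_j$, where the $\beta_j$ are independent fair bits. Since $b<4\cdot2^{-l_n}/r$, each interval of length $b$ has $\mu$-mass at most $(4/r+2)2^{-k_n}$.

*Step 2: the system.* Let $\alpha_1,\dots,\alpha_D$ be independent with law $\mu$. Let $\ell$ be an independent label, uniform on $\{1,\dots,M\}$. Choose a smooth 4-periodic $\psi$ with $\psi(v)=v$ on $[-1,2]$. Take $t=d+1$, the static state $x=(\alpha_1+4\ell,\alpha_2,\dots,\alpha_d)$, and

$$y_1=\eta_1=(\alpha_{d+1},\dots,\alpha_{d+q}),\qquad y_{1+j}=\psi(x^{(j)})e_1\quad(1\le j\le d).$$

In the null noise case take $y_1=0$ instead.

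The record reveals the $\alpha_j$ and nothing about $\ell$. For each label $l$, choose a continuous $\phi_l$ with values in $[0,1]$, equal to one when $x^{(1)}\in[4l-1,4l+2]$, and zero on states with other labels. Then $\pi_t(\phi_l)=1/M$. No constant below depends on $M$.

*Step 3: the denominator.* Let $B_s=n^{-1}\sum_iK^y((y_s-\tilde y_s^i)/b)$. Every cube of side $b$ has $\nu$-mass at most $C2^{-Dk_n}$. By Lemma B.1(i) and summation over such cubes,

$$\mathbb E\prod_{s\le t}B_s=\mathbb E\int K\Big(\frac{y-Y^a}b\Big)\nu(dy)\le C\kappa^t2^{-Dk_n}\le\frac{C_1}n.\tag{15}$$

*Step 4: one surviving family.* A first-generation particle shares the bits of index at most $l_n$ of all the true $\alpha_j$ with probability $2^{-Dk_n}\ge1/n$. So at least one does with probability at least $1-e^{-1}$. Call the first such particle *good*.

At later times, call a particle good if its parent is good and its perturbation satisfies $|a\xi|\le rb/(2t)$. For large $n$ this inequality has probability at least $1/2$. Every good particle satisfies $|\tilde y_s^i-y_s|\le rb$, so its normalized weight is at least $c_0/(nB_s)$.

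Let $n_s$ be the number of good particles at time $s$, and suppose $n_s\ge1$. Given the true trajectory and the previous simulations, $n_{s+1}$ is binomial with mean

$$\mu_s\ge\frac{c_0n_s}{2B_s}\ge\frac{c_0}{2\sup K^y}.$$

By the Paley–Zygmund inequality, $n_{s+1}\ge\mu_s/2$ with conditional probability at least $\mu_s/(4+4\mu_s)$. Hence, with probability at least some $p>0$, we have $n_1=1$ and $n_{s+1}\ge c_0n_s/(4B_s)$ for all $s<t$.

The good particles stay close to their common ancestor, and the last smoothing keeps at least half of their weight within distance $rb$ of it. On this event, for large $n$,

$$\max_l\pi_t^n(\phi_l)\ge\frac{(c_0/4)^t}{n\prod_{s\le t}B_s}.$$

By (15) and Markov's inequality, the maximum is at least $w_0=(c_0/4)^tp/(2C_1)$ with probability at least $p/2$. For $M>1/w_0$ this contradicts (b). $\square$

### B.3. Proof of Theorem 4.2 (reweighted limit)

By (4), Lemma B.2 applies with $V=\lambda J\xi$. Let $c_b(y)=b^{k(y)-N}\varrho(y)$. Lemma A.2 with $g=1$ gives $\limsup\nu_b/c_b\le C$ almost everywhere, for a deterministic $C$. We claim that

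$$\frac{\Gamma_\phi^V(Y)}{c_b(Y)}\to\mathbb E\Big[\phi(x_t)\int_{T(Y)}K(v-V)\,dv\,\Big|\,Y\Big]\quad\text{in probability}.\tag{16}$$

Given $\epsilon>0$, choose a continuous compactly supported $K'$ and a finitely valued $V'$ such that

$$\mathbb E\|K(\cdot-V)-K'(\cdot-V')\|_*\le\epsilon.$$

With $(K',V')$ in place of $(K,V)$, statement (16) holds almost surely. Indeed, for each value $v'$ of $V'$, apply Lemma A.2 to $\psi=K'(\cdot-v')$ and $g(y)=\mathbb E[\phi(x_t)1_{V'=v'}\mid Y=y]$, and add.

The replacement changes $\Gamma^V_\phi$ by at most $\epsilon$ in $\|\cdot\|_b$. By Lemma A.1, it changes $\Gamma_\phi^V/\nu_b$ by at most $\epsilon$ in $L_1(\nu)$. By (11), it changes the right side of (16) by at most $C_N\epsilon$ in $L_1$. Since $\limsup\nu_b/c_b\le C$, letting $\epsilon\to0$ proves (16).

As $\xi$ is independent of the system, the limit in (16) is $\mathbb E[\phi(x_t)w\mid Y]$. By Lemma B.2, $\Gamma_\phi^n(Y)/c_b(Y)$ has the same limit. The weight $w$ is bounded by (11). It is positive because both kernels are positive near the origin. Dividing by the case $\phi=1$ gives (5).

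For Gaussian kernels, $\mathbb E_\xi K(\cdot-\lambda J\xi)$ is the density of $\mathcal N(0,I+\lambda^2JJ^\top)$. Its integral over $T(Y)$ is the density at zero of the projection of this law onto $T(Y)^\perp$. This equals

$$(2\pi)^{-(N-k(Y))/2}\det(I+\lambda^2J^\top PJ)^{-1/2}.$$

The first factor depends only on $Y$ and cancels in (5). $\square$

### B.4. Proof of Theorem 5.1 (repeated exact observations)

The law $\nu$ has a density on the diagonal $T=\{(v,\dots,v):v\in\mathbb R^q\}$, so Theorem 4.2 applies. The case $t=1$ is immediate.

For $t\ge2$, let $\Delta$ take successive differences of a record. Its kernel is $T$, so $P=\Delta^\top(\Delta\Delta^\top)^{-1}\Delta$. Also $(\Delta J\xi)_s=H\xi_s$ and $\Delta\Delta^\top=L\otimes I_q$, where $L$ is the tridiagonal $(-1,2,-1)$ matrix of size $t-1$. Therefore

$$\det(I+\lambda^2J^\top PJ)=\frac{\det(L\otimes I_q+\lambda^2I\otimes HH^\top)}{\det(L\otimes I_q)}=\prod_{j=1}^q\frac{\det(L+\lambda^2\gamma_j^2I)}{\det L}.$$

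We have $2+\lambda^2\gamma_j^2=2\cosh\theta_j$. The three-term recursion for tridiagonal determinants gives $\det(L+\lambda^2\gamma_j^2I)=\sinh(t\theta_j)/\sinh\theta_j$ and $\det L=t$. This is (8). $\square$

### B.5. Proof of Theorem 5.2 (limit at times of order $1/a_n$)

Write $t=t_n$, $H=H(x_0)$, $S_0=0$ and $S_s=\xi_1+\dots+\xi_s$. For a random vector $R$, let $\langle R\rangle$ be the signed measure $\mathbb E[\phi(x_0);R\in\cdot\,]$. The sign $\approx$ means that a difference tends to zero in total variation.

*Step 1: linearization.* Since $a^2t\to0$, we have $\bar x_t\to x_0$ in probability. Thus $\Gamma_\phi(y)dy\approx\langle\bar y_{1:t}\rangle$, where

$$\bar y_s=h(x_0+aS_{s-1})+\sigma\eta_s+b\zeta_s.$$

For a $q\times d$ matrix $A$, define a record $R^A$ by $R_s^A=u+aAS_{s-1}+\sigma\eta_s$.

Given $(x_0,\xi)$, both $\bar y_{1:t}$ and $R^H$ are Gaussian. Changing the variance from $\sigma^2+b^2$ to $\sigma^2$ costs $O(tb^4)$ in relative entropy. Moreover $\max_s|S_s|=O_{\mathbb P}(\sqrt t)$, and $h$ is $C^2$ near $x_0$. The squared Euclidean distance between the means is therefore $O_{\mathbb P}(t^3a^4)$, which tends to zero. It follows that $\langle\bar y_{1:t}\rangle\approx\langle R^H\rangle$.

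*Step 2: cosine coordinates.* For $1\le k<t$, let $\epsilon_k(s)=\sqrt{2/t}\,\cos(\pi k(s-\frac12)/t)$. With the normalized constant vector, these form an orthonormal basis of $\mathbb R^t$. The scalar difference operator $\Delta$ satisfies

$$\Delta^\top\Delta\,\epsilon_k=\mu_k\epsilon_k,\qquad\mu_k=4\sin^2\frac{\pi k}{2t}.$$

Hence the vectors $\sum_s\epsilon_k(s)S_{s-1}=\mu_k^{-1}\sum_s(\Delta\epsilon_k)(s)\xi_s$ are independent, with laws $\mathcal N(0,\mu_k^{-1}I_d)$.

Describe a record $y$ by the coordinates

$$z_0=t^{-1}\sum_sy_s,\qquad z_k=\sigma^{-1}\sum_s\epsilon_k(s)y_s\quad(1\le k<t).$$

Then $R^A$ becomes $(u+v^A,z^A)$. For deterministic $A$, the pair $(v^A,z^A)$ is independent of $x_0$, and $v^A\to0$ in probability. The $z_k^A$ are independent with laws $\mathcal N(0,I+c_{k,n}AA^\top)$, where $c_{k,n}=a^2/(\sigma^2\mu_k)$.

Set $c_{k,n}=0$ for $k\ge t$. Since $\sin(\pi k/2t)\ge k/t$ for $k<t$,

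$$c_{k,n}\le C/k^2,\qquad c_{k,n}\to c_k.\tag{17}$$

*Step 3: removing $v^A$.* Let $A=A(x_0)$ take finitely many values $A_i$. The signed measure $\mathbb E[\phi(x_0)1_{A=A_i};u\in\cdot\,]$ has a density $g_i\in L_1$. The distance between $\langle(u+v^A,z^A)\rangle$ and $\langle(u,z^A)\rangle$ is at most

$$\sum_i\mathbb E\|g_i(\cdot-v^{A_i})-g_i\|_{L_1}\to0.$$

Given $(x_0,\xi)$, the records $R^H$ and $R^A$ are Gaussian with the same covariance. Since $a^2\sum_s\mathbb E|S_{s-1}|^2$ is bounded, their laws given $x_0$ differ by at most $C\min(1,\|H-A\|)$, uniformly in $n$. The same bound holds for $z^H$ and $z^A$. We can make $\mathbb E\min(1,\|H-A\|)$ arbitrarily small. Therefore, in the new coordinates,

$$\Gamma_\phi(y)dy\approx\langle(u,z^H)\rangle=\Big(\int\phi\,W^{(n)}\,d\pi_0^{z_0}\Big)\,Q_n.\tag{18}$$

Here $W^{(n)}$ is (9) with $c_{k,n}$ in place of $c_k$. Under the probability measure $Q_n$ the coordinates are independent, $z_0$ has the law of $u$, and the others are standard Gaussian.

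The same argument with $A=0$ and $\phi=1$ shows that the law of the true record satisfies $\nu\approx Q_n$.

*Step 4: passage to the limit.* First feed the algorithm with a record $y$ of law $Q_n$, built from $z_0=u$ and the sequence $(z_k)_{k\ge1}$ in (9). Let $p_n$ be the Lebesgue density of this record.

The moments in Lemma B.1(iii) are bounded uniformly in $s\le t$ and $n$, by the assumptions on $h$ and $\pi_0$. Hence $\int e_n\le Ct(na^db^q)^{-1/2}\to0$. With (18), this gives

$$\mathbb E\Big|\frac{\Gamma_\phi^n(y)}{p_n(y)}-\int\phi\,W^{(n)}\,d\pi_0^u\Big|\to0.$$

By (Kakutani, 1948), products of equivalent laws with summable squared Hellinger distances are equivalent, and the density is the product of the densities. For fixed $x$, both $W^{(n)}(x)$ and $W_\tau(x)$ are thus densities of product Gaussian laws with respect to the law of $(z_k)_{k\ge1}$.

The relative entropy between these two laws is at most $C(x)\sum_k(c_{k,n}-c_k)^2$, which tends to zero by (17). Pinsker's inequality gives $\mathbb E|W^{(n)}(x)-W_\tau(x)|\to0$. This expectation is at most 2, so we may integrate over $x\sim\pi_0$. We obtain

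$$\Gamma_\phi^n(y)/p_n(y)\to\int\phi\,W_\tau\,d\pi_0^u\quad\text{in }L_1.$$

For $\phi=1$ the limit is almost surely positive and finite. Hence $\pi_t^n(\phi)\to\Pi_\tau(\phi)$ in probability.

Replacing $Q_n$ by $\nu$ changes the law of $(z_0,\pi_t^n(\phi))$ by $o(1)$ in total variation. For the true record, $z_0-u\to0$ in probability. The theorem follows. $\square$

### B.6. Proofs of Theorem 5.3 and Proposition 6.1

The ratio $\sinh(t\theta)/\sinh\theta$ is a sum of $t$ exponentials, of which the largest is $e^{(t-1)\theta}$. Therefore

$$0\le\log w_t+\frac{t-1}2\,\Theta\le\frac q2\log t.\tag{19}$$

For the noisy case, let $v_j$ be orthonormal eigenvectors of $HH^\top$ associated with $\gamma_j^2$, and put $\vartheta_j=\tau\gamma_j/\sigma$. Euler's product for $\sinh$ turns (9) into

$$\log W_\tau=\frac12\sum_{j=1}^q\Big(\log\frac{\vartheta_j}{\sinh\vartheta_j}+\sum_{k\ge1}\alpha_k(\vartheta_j)(v_j\cdot z_k)^2\Big),\qquad\alpha_k(\vartheta)=\frac{\vartheta^2}{\vartheta^2+\pi^2k^2}.$$

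The $\alpha_k$ decrease and are at most one. Comparison with an integral gives $\vartheta/2-1\le\sum_k\alpha_k\le\vartheta/2$.

By the strong law of large numbers, almost surely, for each $\epsilon>0$ there is $C_\epsilon$ such that $\|\sum_{l\le k}(z_lz_l^\top-I)\|\le\epsilon k+C_\epsilon$ for all $k$. Summation by parts gives, for all $\vartheta$,

$$\Big\|\sum_k\alpha_k(\vartheta)(z_kz_k^\top-I)\Big\|\le\epsilon\vartheta/2+C_\epsilon.$$

Also $\log(\vartheta/\sinh\vartheta)=-\vartheta+O(\log(2+\vartheta))$. Almost surely, for each $\epsilon>0$ there is thus a finite $C'_\epsilon$ such that, uniformly in $x$ and $\tau$,

$$\Big|\log W_\tau(x)+\frac\tau{4\sigma}\Lambda(x)\Big|\le\epsilon\,\frac{\tau}{4\sigma}\Lambda(x)+C_\epsilon'.\tag{20}$$

Let $m=\operatorname{ess\,inf}\Lambda$. The set $\{\Lambda\le m+\delta/2\}$ has positive $\pi_0^u$-mass. Choose $\epsilon$ with $(1-\epsilon)(m+\delta)>(1+\epsilon)(m+\delta/2)$. By (20), $\Pi_\tau\{\Lambda>m+\delta\}$ tends to zero exponentially fast. The same comparison with (19) treats $\pi_t^\lambda$. This proves Theorem 5.3.

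In the case study, put $\beta=\lambda(t-1)/2$ or $\beta=\tau/(4\sigma)$, according to the regime. The range has density proportional to $\rho\exp(-\rho^2/2-E(\rho))$, where $E=-\log w_t$ or $E=-\log W_\tau$. By (19) and (20), for each $\epsilon>0$ there is $\rho_\epsilon$ such that, uniformly in $\rho$,

$$\frac{(1-\epsilon)\beta}{\max(\rho,\rho_\epsilon)}-O(\log\beta)\le E(\rho)\le\frac{(1+\epsilon)\beta}\rho+O(\log\beta).$$

The upper bound shows that the total unnormalized mass is at least $\exp(-C\beta^{2/3})$. The region $\rho\le\rho_\epsilon$ has mass at most $\exp(-c\beta)$ and is negligible.

Elsewhere put $\rho=\beta^{1/3}v$. Up to $O(\log\beta)$, the exponent lies between the two functions $-\beta^{2/3}(v^2/2+(1\pm\epsilon)/v)$. The function $v^2/2+1/v$ has its unique minimum at $v=1$ and tends to infinity at both ends of $(0,\infty)$. Taking $\epsilon$ small, the mass outside any given neighbourhood of $v=1$ tends to zero. This proves Proposition 6.1. $\square$
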